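# Online Bilateral Trade with Subsidies: The Regret Frontier between Fixed Prices and Price Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In repeated bilateral trade with i.i.d. valuations of bounded joint density and one-bit feedback, a globally budget-balanced learner can attain regret $\widetilde O(T^{3/4})$ against the best budget-balanced distribution over price pairs [11, 14]. This is also the optimal rate against the best fixed price, so the two benchmarks appear equally hard. The present work separates them. If the density bound is a sufficiently large constant, the worst-case regrets $R_0$ (fixed price) and $R_1$ (distribution) of every algorithm satisfy $R_0R_1^3=\Omega(T^3)$, even with two-bit feedback and no budget constraint. Hence subsidies, which are known to improve the fixed-price rate, never improve the exponent $3/4$ against distributions. Moreover, any algorithm that beats this exponent against fixed prices exceeds it against distributions. The inequality extends to benchmarks with a capped subsidy per trade. A one-parameter family of algorithms matches it for all caps at once, up to logarithmic factors.

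**Key-words:** bilateral trade; regret lower bounds; distributional benchmark; budget violation; Pareto frontier

## 1. Introduction

### 1.1. Background and Motivation

An intermediary between a privately informed seller and buyer cannot, in general, realize every efficient trade without losing money [13]. The online version of the problem [3] asks how fast good posted prices can be learned from acceptance decisions. The answer depends on how much the learner may spend and on the benchmark it must match.

Consider first the best fixed price as benchmark. Under global budget balance (GBB), which only requires the total profit to be non-negative, regret $\widetilde O(T^{3/4})$ is attainable [1]. This is optimal [5, 10], even for bounded densities [5]. The barrier is financial: with a permitted deficit of $T^v$, for $v\in[3/4,6/7]$, the optimal regret falls to $\widetilde\Theta(T^{1-v/3})$ [10]. Interest on earlier profits can play a similar role [12].

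A stronger benchmark, proposed in [1], is the best distribution over price pairs with non-negative expected profit. The thesis [14] and the related paper [11] attain regret $\widetilde O(T^{3/4})$ against it, for i.i.d. valuations with bounded density. They conclude that it is no harder to learn than a fixed price. The matching lower bound, however, is borrowed from the fixed-price problem, and it weakens once the learner receives a large subsidy.

Two questions therefore remain. Can a subsidy improve the rate of [11, 14], as it does for fixed prices? If not, can a subsidized learner at least keep that rate while enjoying the faster fixed-price guarantee? Both answers are negative, as the following table shows.

| Permitted deficit | Fixed price | Distribution | Distribution, if the fixed-price rate must be optimal |
|---|---|---|---|
| $0$ | $T^{3/4}$ [1, 5] | $T^{3/4}$ [11, 14] | $T^{3/4}$ |
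| $T^v$, $\frac34\le v\le\frac9{10}$ | $T^{1-v/3}$ (cf. [10]) | $\mathbf{T^{3/4}}$ | $\mathbf{T^{2/3+v/9}}$ |
| unlimited | $T^{7/10}$ | $\mathbf{T^{3/4}}$ | $\mathbf{T^{23/30}}$ |

Table 1: Optimal regret, up to logarithmic factors, for i.i.d. valuations with a constant density bound $\sigma\ge400$.

### 1.2. Overview of Results

For $d\in[0,1]$, consider the best budget-balanced distribution that subsidizes each trade by at most $d$. The value $d=0$ gives the best fixed price, and $d=1$ gives the benchmark of [14]. Let $R_d$ be the worst-case regret of an algorithm against this benchmark, over i.i.d. valuations with joint density at most $\sigma$. For a permitted deficit $V\in[0,T]$, define

$$\kappa(d)=\min\{\sigma d^2,\,d\},\qquad \rho=\max\{\rho_V,\rho_\sigma\},$$

$$\rho_V=\frac{T}{\max\{V,T^{3/4}\}^{1/3}},\qquad \rho_\sigma=\min\{\sigma^{1/10}T^{7/10},\,T^{5/7}\}.$$

**Lower bound (Theorem 4.1).** If $\sigma\ge400$, every algorithm with two-bit feedback satisfies

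$$R_0\cdot R_d^{\,3}=\Omega\big(\kappa(d)\,T^3\big)\qquad\text{for all }d\in[0,1],$$

whatever it spends. Since $R_1\ge R_0$ and $\kappa(1)=1$, this gives $R_1=\Omega(T^{3/4})$. It also shows that any algorithm with the $\widetilde O(T^{5/7})$ fixed-price guarantee of [10] has $R_1=\widetilde\Omega(T^{16/21})$.

**Upper bound (Theorem 5.1).** For every $A\in[\rho,T^{3/4}]$, there is an algorithm with one-bit feedback whose deficit never exceeds $V$ and which satisfies

$$R_d=\widetilde O\big(A+T(\kappa(d)/A)^{1/3}\big)\qquad\text{for all }d\in[0,1]\text{ simultaneously}.$$

Here and below, $\widetilde O$ hides factors polylogarithmic in $\sigma T$.

**The frontier (Corollary 5.1).** If $\sigma\ge400$, every algorithm with expected deficit at most $V$ is matched by one member of this family, for all $d$ at once and up to logarithmic factors. In particular, the minimax regret for a given cap is $\widetilde\Theta(\rho+\kappa(d)^{1/4}T^{3/4})$.

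The quantity $\rho$ is the fixed-price trade-off of [10], refined to account for the density bound. It is derived here to locate the end of the frontier. The contribution of this work concerns $d>0$.

### 1.3. Key Concepts

**Costly information.** The hard instances hide a small bonus at one of $K$ price pairs. The bonus can be detected only by posting clearly bad prices. This device comes from [4] and is also used in [1, 5, 10]. The use of negative-gain valuations to penalize subsidies comes from [1].

**A tie between two markets.** In the construction below, gain from trade increases with the subsidy up to a prescribed level and is then exactly flat. A separate side market offers the same gain from trade at a single price, and can also offer it at a profit. Money is therefore worthless to the learner. The distributional benchmark, in contrast, uses the profit to finance the hidden pair. Because a fixed price is optimal when no bonus is present, the whole cost of searching is charged to $R_0$. Related costs of adaptation are known for bandits [6, 7, 9].

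**Pessimism across scales.** The algorithm retains the three phases and the shared probes of [14]. The optimistic last phase of [14] has a regret bound of order $K\sqrt T$ on a $K\times K$ grid, which is too large here. It is replaced by one pessimistic linear program over grids of all resolutions.

**Cheap exploration of rare trades.** For small $d$, profitable pairs must be evaluated more precisely than a uniform estimate of the trade probabilities allows. The difficult case is a benchmark that often posts pairs with a wide spread and a small trade probability. Lemma 5.4 shows that this is only necessary when the optimal gain from trade is small. Unsubsidized exploration is then cheap and can run for longer.

## 2. Repeated Bilateral Trade with Subsidies

### 2.1. Framework

**The learning protocol.** There are $T\ge2$ rounds. In round $t$, valuations $(s_t,b_t)$ are drawn independently from an unknown law $\mathcal D$ on $[0,1]^2$. A generic draw is written $(S,B)$, and its coordinates may be correlated. The learner offers $p_t$ to the seller and asks $q_t$ from the buyer. Trade occurs if $s_t\le p_t$ and $b_t\ge q_t$. Write

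$$H(p,q)=\Pr(S\le p,\,B\ge q),\qquad \mathrm{Pro}(p,q)=(q-p)H(p,q),$$

$$\mathrm{GFT}(p,q)=\mathbb E\big[(B-S)\,\mathbb I\{S\le p,\,B\ge q\}\big].$$

If $p\le q$, then

$$0\le \mathrm{Pro}(p,q)\le \mathrm{GFT}(p,q)\le\min\{H(p,q),\mathrm{GFT}(p,p)\}.\tag{1}$$

**Feedback structure.** One-bit feedback reveals whether trade occurred. Two-bit feedback reveals the decision of each agent.

**Budget.** Let $BB_t$ be the realized profit of the first $t$ rounds. An algorithm *respects $V$ surely* if $BB_t\ge-V$ for all $t$ on every run. It *respects $V$ in expectation* if $\mathbb E[BB_T]\ge-V$ on every instance. The upper bound has the first property, while the lower bounds assume at most the second. The value $V=T$ imposes no constraint.

**Benchmarks.** For $d\in[0,1]$, let

$$\mathrm{OPT}_d=\sup\big\{\mathbb E_\gamma[\mathrm{GFT}]\;:\;\gamma\in\Delta([0,1]^2),\ \ \mathbb E_\gamma[\mathrm{Pro}]\ge0,\ \ p-q\le d\ \ \gamma\text{-a.s.}\big\}.$$

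By (1), $\mathrm{OPT}_0=\sup_p\mathrm{GFT}(p,p)$. As in [10], the allowance $V$ is given only to the learner.

**Regret.** The worst-case regret of an algorithm is

$$R_d=\sup_{\mathcal D}\Big\{T\cdot\mathrm{OPT}_d-\mathbb E\sum_{t=1}^T\mathrm{GFT}(p_t,q_t)\Big\}.$$

It is non-decreasing in $d$.

### 2.2. Further Assumptions

The supremum ranges over laws with joint density at most $\sigma$, where $\sigma\ge1$ is known. All constants $c,c_0,c_1,\dots$ are positive and absolute. The formula for $\kappa$ is used on all of $[0,\infty)$, and $\kappa(rx)\le r^2\kappa(x)$ for $r\ge1$. Note that $T^{7/10}\le\rho\le T^{3/4}$.

The next lemma is essentially due to [1]. For an integer $n\ge1$, let $\mathcal F_n$ be the set of pairs $(i/n,j/n)$ such that $0\le i<j\le n$ and $j-i\in\{1,2,4,\dots\}$. Put $\Pi_n=\max_{\mathcal F_n}\mathrm{Pro}$ and $\ell_n=1+\log_2n$.

**Lemma 2.1.** *For every $n\ge1$, $\ \mathrm{OPT}_1\le2\,\mathrm{OPT}_0\le8\ell_n\Pi_n+10/n$.*

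*Proof.* Step 1: First inequality. It suffices to show $\mathrm{GFT}+\mathrm{Pro}\le2\,\mathrm{OPT}_0$ at every pair. Whenever $(p,q)$ trades $(s,b)$,

$$(b-s)+(q-p)=(b-p)+(q-s)\le(b-s)\big(\mathbb I\{s\le p\le b\}+\mathbb I\{s\le q\le b\}\big).$$

Taking expectations gives the claim.

Step 2: Second inequality. Let $y\in[0,1]$ be a multiple of $1/n$. Every $x\in[0,1]$ satisfies
$$x\le\frac1n+\sum_{j\ge0}\frac{2^j}n\,\mathbb I\{x\ge 2^j/n\}.$$
Applying this to $B-y$ and $y-S$ on the event $S\le y\le B$ gives $\mathrm{GFT}(y,y)\le2/n+2\ell_n\Pi_n$. An interval $[s,b]$ containing a price $p$ either contains one of the two multiples of $1/n$ adjacent to $p$, or has length below $1/n$. Hence $\mathrm{OPT}_0\le5/n+4\ell_n\Pi_n$. □

## 3. Hard Instances

Throughout Sections 3 and 4, $\sigma\ge400$, and valuations and prices lie in $[-10,10]$. The map $x\mapsto(x+10)/20$ returns to $[0,1]$. It divides gains and profits by $20$ and multiplies densities by $400$.

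### 3.1. Base Instance

Let $\mu=1/20$. Parameters $(\omega,a)$ are *admissible* if

$$0<\omega\le1,\qquad 0<a\le\kappa(\omega)/4800.$$

Put $g=7\mu+\frac{56}3a$ and $G=g+4a\omega$, so that $7\mu\le G\le8\mu$. Fix $z\in\{0,G/2\}$. The density $f_0$ is the sum of the following components, each uniform on its support.

| Component | Support, in coordinates $(s,b)$ | Weight |
|---|---|---|
| Core $C_1$ | $[-1,0]\times[1,2]$ | mass $\mu$ |
| Core $C_2$ | $[-4,-3]\times[1,2]$ | mass $\mu$ |
| Band | $2\le b-s\le4,\ s\le1,\ b\ge0$ | density $a$ |
| Brake | $0\le b\le s\le1,\ s-b\le\omega$ | density $12a/\omega^2$ |
| Side market | $[7,8]\times[9,10]$ | mass $z$ |
| Wall | $[6,7]\times[5,6]$ | mass $8\mu$ |
| Ballast $E_1$ | $[-4,-3]\times[-5,-4]$ | mass $\mu$ |
| Ballast $E_2$ | $[-1,0]\times[-5,-4]$ | remaining mass |

The band has mass $8a\le\mu$, and the brake has mass at most $12a/\omega\le\mu$. Thus $E_2$ has mass at least $3\mu$. The density is at most $\sigma/400$ on the brake and at most $1/2$ elsewhere. The brake, wall and ballast lie in $\{b\le s\}$.

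A subscript $j$ denotes a quantity computed under a density $f_j$. The subscript of $\mathrm{OPT}$ always denotes the cap. Put $\theta=2\mu+6a$.

**Lemma 3.1.** *For admissible parameters, the inequality*

$$\mathrm{GFT}_0(p,q)+\lambda\,\mathrm{Pro}_0(p,q)\le\Lambda-\tfrac\mu2\,\mathbb I\{p<-2\}\tag{2}$$

*holds at all price pairs in each of the following cases:*

*(a) $\lambda=0$ and $\Lambda=G$;*

*(b) $z=0$, $\lambda=6a/\theta$ and $\Lambda=g$.*

*Moreover, for $(p,q)\in[0,1]^2$, $\mathrm{GFT}_0(p,q)$ equals $g$ if $p=q$ and equals $G$ if $p-q\ge\omega$.*

*Proof.* Step 1: The central square. Call the cores, band and brake the *main market*, and let $\Gamma$ be their contribution to $\mathrm{GFT}_0$. A pair $(p,q)\in[0,1]^2$ trades only the main market. Let $w=p-q$.

Both cores trade in full and contribute $2\mu+5\mu$. The band contributes $a\int_2^4x(x+w)\,dx=\frac{56}3a+6aw$. The traded mass of the cores and band together is $\theta+2aw$. The brake contributes $-J(w)$, where $J(w)=0$ for $w\le0$, and for $w\ge0$

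$$J(w)=\frac{12a}{\omega^2}\int_0^{\min\{w,\omega\}}x(w-x)\,dx,\qquad J'(w)=6a\min\{w/\omega,1\}^2.$$

So $\Gamma=g+6aw-J(w)$ is non-decreasing in $w$. It equals $g$ at $w=0$ and equals $G$ for $w\ge\omega$.

Step 2: Arbitrary prices. Let $\hat p,\hat q$ be the projections of $p,q$ onto $[0,1]$. Put $w=\hat p-\hat q$ and $u=\max\{0,-p,q-1\}\le10$.

The main market lies in $\{s\le1,\,b\ge0\}$. Hence each of its points traded by $(p,q)$ is also traded by $(\hat p,\hat q)$, and the converse holds if $u=0$. If $u>0$, then $w\le0$, so the additional trades have non-negative gain. They include at least a fraction $\min\{u,1\}$ of $C_1$, where gains are at least $1$. In all cases,

$$\Gamma(p,q)\le g+6aw-J(w)-\mu\min\{u,1\}\le G-\mu\min\{u,1\}.\tag{3}$$

Step 3: Case (a). The wall and ballast never contribute positively.

- If $p\le7$, the side market does not trade, and (3) gives (2).
- If $p>7$ and $q\ge5$, the main market does not trade, so $\mathrm{GFT}_0\le2z\le G$.
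- If $p>7$ and $q<5$, the whole wall trades and contributes $-8\mu$. So $\mathrm{GFT}_0\le G+2z-8\mu\le G$.

Step 4: Case (b). First, $\mathrm{Pro}_0(p,q)\le\theta(2u-w)$, by the following cases.

- If $p\ge q$ and $u=0$, then $p-q\ge w\ge0$ and $H_0(p,q)\ge\theta$.
- If $p\ge q$ and $u>0$, then $\mathrm{Pro}_0(p,q)\le0\le\theta(2u-w)$.
- If $p<q$, then $w\le0$ and only the cores and band trade, so $H_0(p,q)\le\theta$. Also $q-p\le2u-w$.

It follows that

$$\lambda\,\mathrm{Pro}_0\le12au-6aw\le120a\min\{u,1\}-6aw.$$

Since $120a\le\mu/2$ and $\mathrm{GFT}_0\le\Gamma$, adding the first inequality of (3) proves (2). □

### 3.2. Perturbed Instances

Fix an integer $K\ge8$. For $k=1,\dots,K$, let $I_k=(\frac{k-1}{2K},\frac k{2K})$, with midpoint $y_k$. Let $\varphi$ equal $1$ on $[-3,-\frac52]$, $-1$ on $(-\frac52,-2]$, and $0$ elsewhere. Let $\psi_k$ equal $1$ on the upper half of $I_k$, $-1$ on its lower half, and $0$ elsewhere. Define

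$$f_k(s,b)=f_0(s,b)+a\,\varphi(s)\psi_k(b),\qquad\varepsilon=\frac a{16K}.$$

The perturbation is supported in the band and has zero marginals. Thus $f_k$ is a density, and after rescaling it is bounded by $\sigma$.

**Lemma 3.2.** *For each $k\ge1$:*

*(i) If $p\ge-2$, then $\mathrm{Pro}_k=\mathrm{Pro}_0$ and $0\le\mathrm{GFT}_k-\mathrm{GFT}_0\le\varepsilon\,\mathbb I\{q\in I_k\}$. The difference equals $\varepsilon$ at $q=y_k$.*

*(ii) In both cases of Lemma 3.1, $\mathrm{GFT}_k+\lambda\,\mathrm{Pro}_k\le\Lambda+\varepsilon\,\mathbb I\{q\in I_k\}$ at all pairs.*

*(iii) The laws of the two-bit feedback at $(p,q)$ under $f_0$ and $f_k$, in this order, have Kullback–Leibler divergence at most $320\,\varepsilon^2\,\mathbb I\{p<-2,\ q\in I_k\}$.*

*Proof.* Let $\Phi(p)=\int_{-\infty}^p\varphi$ and $\Psi_k(q)=\int_q^\infty\psi_k$. These are tent functions on $(-3,-2)$ and on $I_k$, with heights $\frac12$ and $\frac1{4K}$. Therefore

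$$H_k-H_0=a\,\Phi(p)\Psi_k(q)\in[0,2\varepsilon].$$

Step 1: Gains. For $p\ge-2$, one has $\Phi(p)=0$, and

$$\mathrm{GFT}_k-\mathrm{GFT}_0=-a\Psi_k(q)\int s\varphi(s)\,ds=\frac a4\Psi_k(q).$$

This proves (i), and also (ii) for such $p$. For $p<-2$, the gain changes by at most $4\cdot\frac a{2K}=32\varepsilon$ and the profit by at most $8\varepsilon$. Since $\lambda\le60a\le1$ and $40\varepsilon\le\mu/2$, (ii) follows from (2).

Step 2: Feedback. The marginals are unchanged, so each of the four outcome probabilities changes by $\pm(H_k-H_0)$. This vanishes unless $p\in(-3,-2)$ and $q\in I_k$. At such a pair, $C_1,C_2,E_1,E_2$ produce four different outcomes, so every outcome has probability at least $\mu$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $4(2\varepsilon)^2/\mu=320\varepsilon^2$. □

### 3.3. Following Analysis

Section 4 proves one testing lemma and applies it with three choices of parameters. The first two have no side market and locate the end of the frontier. The third uses the side market and yields the main inequality. Section 5 gives the matching algorithm.

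## 4. Two-Bit Feedback: The Lower Bound

### 4.1. The Cost of Searching

Fix any algorithm, admissible parameters, and one case of Lemma 3.1. For $j=0,\dots,K$, let

$$Y_j=T\Lambda-\mathbb E_j\sum_{t=1}^T(\mathrm{GFT}_j+\lambda\,\mathrm{Pro}_j)(p_t,q_t).$$

**Lemma 4.1.** *Let $c_0=1/409600$. Either $Y_0\ge c_0K/\varepsilon^2$, or $Y_k\ge-\varepsilon T/4$ for some $k\ge1$.*

*Proof.* Let $N$ count the rounds with $p_t<-2$. Let $M_k$ count those with $q_t\in I_k$, and $N_k$ those with both properties. By (2) and Lemma 3.2(ii),

$$Y_0\ge\mathbb E_0[N]/40,\qquad Y_k\ge-\varepsilon\,\mathbb E_k[M_k].$$

Suppose the first alternative fails, so that $\mathbb E_0[N]\le K/(10240\,\varepsilon^2)$. Lemma 3.2(iii), the chain rule for divergence and Pinsker's inequality give

$$\mathbb E_k[M_k]\le\mathbb E_0[M_k]+T\sqrt{160\,\varepsilon^2\,\mathbb E_0[N_k]}.$$

Average over $k$, using $\sum_kM_k\le T$, $\sum_kN_k\le N$ and Jensen's inequality:

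$$\frac1K\sum_k\mathbb E_k[M_k]\le\frac TK+\frac T8\le\frac T4.$$

Some $k$ therefore satisfies the second alternative. □

### 4.2. The End of the Frontier

**Lemma 4.2.** *Let $\sigma\ge400$. Every algorithm with two-bit feedback has $R_0\ge c\rho_\sigma$. If it respects $V$ in expectation, then $R_0\ge c\rho$.*

*Proof.* Step 1: A sufficient condition. Take $z=0$, $\varepsilon=c_1(K/T)^{1/3}$ and $a=16K\varepsilon$, where $c_1\le c_0^{1/3}$ is a small constant. Then $c_0K/\varepsilon^2\ge\varepsilon T$.

The best fixed price earns at least $g$ under $f_0$ and at least $g+\varepsilon$ under $f_k$. Put $\xi=T(\Lambda-g)+20\lambda V$. The fixed-price regret under $f_j$ equals

$$T(\mathrm{OPT}_0-\Lambda)+Y_j+\lambda\,\mathbb E_j[BB_T]\ \ge\ T(\mathrm{OPT}_0-g)+Y_j-\xi.$$

The budget constraint is used only if $\lambda>0$. If the parameters are admissible and $\xi\le\varepsilon T/4$, Lemma 4.1 gives

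$$20R_0\ge\varepsilon T/2=\tfrac{c_1}2K^{1/3}T^{2/3}.\tag{4}$$

Step 2: No budget constraint. Use case (a), with

$$x=\min\{\sigma^{3/10}T^{1/10},T^{1/7}\},\qquad K=\lceil8x\rceil\le9x,\qquad\omega=\frac1{256K}.$$

Then $\xi=4a\omega T=\varepsilon T/4$. The definition of $x$ gives $x^{4/3}T^{-1/3}\le\kappa(1/x)\le2304^2\kappa(\omega)$. So $a=16c_1K^{4/3}T^{-1/3}$ is admissible when $c_1$ is small enough. Since $x^{1/3}T^{2/3}=\rho_\sigma$, (4) proves the first claim.

Step 3: Allowance $V$. Let $x=T/\max\{V,T^{3/4}\}$, so that $\rho_V=x^{1/3}T^{2/3}$, and let $K=\lfloor x/76800\rfloor$. If $K<8$, then $\rho_V=O(T^{2/3})$ and Step 2 suffices.

Otherwise use case (b) with $\omega=1$. Since $K\le T^{1/4}$, one has $a\le16c_1$, which is admissible for small $c_1$. Also $\xi\le1200aV=19200K\varepsilon V\le\varepsilon T/4$. Now (4) gives $R_0\ge c\rho_V$. □

### 4.3. Fixed Prices versus Distributions

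**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $\sigma\ge400$, every $d\in[0,1]$, and every algorithm with two-bit feedback, subject to no budget constraint,*

$$R_0\cdot R_d^{\,3}\ \ge\ c\,\kappa(d)\,T^3.$$

*Proof.* By Lemma 4.2, $R_d\ge R_0=\Omega(T^{2/3})$. This settles $d=0$. For $d>0$, write $\kappa=\kappa(d)$ and use case (a) of Lemma 3.1 with

$$\omega=d/2,\qquad a=\kappa/19200,\qquad z=G/2.$$

These parameters are admissible, because $\kappa(d/2)\ge\kappa/4$.

Step 1: Without a bonus, a fixed price is optimal. The single price $8.5$ trades exactly the side market and earns $2z=G$. The fixed-price regret under $f_0$ is therefore $Y_0$.

Step 2: With a bonus, a distribution does better. Under $f_k$, consider two pairs.

- The pair $(8,9)$ has gain $G$ and profit $z\ge3.5\mu$.
- The pair $(y_k+\omega,y_k)$ lies in $[0,1]^2$ and has gain $G+\varepsilon$. It trades with probability at most $4\mu$, so it loses at most $4\mu\omega\le2\mu$.

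Their uniform mixture has positive expected profit and respects the cap, which is $20d$ on this scale. Hence $\mathrm{OPT}_d\ge G+\varepsilon/2$. The regret under $f_k$ is thus at least $Y_k+\varepsilon T/2$.

Step 3: The alternative. By Lemma 4.1, either $20R_0\ge c_0K/\varepsilon^2$ or $20R_d\ge\varepsilon T/4$. Since $\varepsilon$ is a constant multiple of $\kappa/K$, every integer $K\ge8$ satisfies

$$R_0\ge c_2K^3/\kappa^2\qquad\text{or}\qquad R_d\ge c_3\,\kappa T/K.$$

Step 4: Choice of $K$. Let $x=(R_0\kappa^2/c_2)^{1/3}$. If $x\ge1$, take $K=\lceil8x\rceil\le9x$. The first alternative fails, so $R_d\ge c_3\kappa T/(9x)$. Cubing gives the claim.

If $x<1$, then $R_0^{-1/2}>\kappa/\sqrt{c_2}$, and

$$R_0R_d^3\ge R_0^{9/2}\cdot R_0^{-1/2}=\Omega(\kappa T^3).\qquad\square$$

## 5. One-Bit Feedback: A Matching Algorithm

From now on valuations lie in $[0,1]^2$, and $\sigma\ge1$ is arbitrary.

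### 5.1. Three-Phase Learning Algorithm

Fix $A\in[\rho,T^{3/4}]$, and set

$$\alpha=\frac1{8A^{1/3}},\qquad\bar h=\frac{T^2}{8A^3},\qquad\mathcal H=\{2^{-j}\bar h:\ j\ge0\}\cap[\alpha/2,\bar h].$$

Since $A\le T^{3/4}$, one has $\alpha\le\bar h$. The set of scales $\mathcal H$ has $O(\log T)$ elements, and the smallest one, $h_*$, lies in $[\alpha/2,\alpha)$.

> **Algorithm 1.** Input: $T,\sigma,V,A$. The threshold $\beta=\widetilde O(A)$ is fixed in Section 5.5.
>
> **Phase I.** Run UCB for profit on $\mathcal F_n$, with $n=\lceil T^{1/3}\rceil$, until $BB_t\ge\beta$.
>
> **Phase II.** Build the grids and estimates of Lemma 5.3.
>
> **Phase III.** Solve program (6) once. In each remaining round, post an independent draw from its solution.
>
> **Safeguard.** After Phase I, if the budget falls below $1-V$ or a step cannot be carried out, post $(0,0)$ in all remaining rounds.

The algorithm stops at round $T$, whichever phase it is in. It does not depend on $d$. Phase I never loses money, and any later round loses at most $1$, so $V$ is respected surely.

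Sections 5.2 and 5.3 ignore the safeguard and the end of the horizon. Both are restored in Section 5.5.

### 5.2. Phase II: Grids and Estimates

The *clean event* is that every empirical mean computed in Phase II has its prescribed accuracy. As long as the earlier means are accurate, the number of means is bounded by a known polynomial in $\sigma T$. Each batch uses fresh rounds. A union bound over the first inaccurate mean therefore gives the clean event probability at least $1-1/T$, at the cost of logarithmic factors in the batch sizes. All guarantees below, including the counts of rounds, refer to this event.

The next two lemmas follow the bisection and dyadic decomposition used in [2] for uniform estimation of distribution functions. The version needed here stays inside a prescribed region and exploits its small variance.

**Lemma 5.1.** *Let $F$ be monotone on an ordered set of $n$ points, with total variation at most $v$. Suppose each value can be queried with error at most $\eta$. Then $O((1+v/\eta)\log(2n))$ queries determine all values within $7\eta$.*

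*Proof.* Query the two endpoints. Whenever a block has interior points and its endpoint estimates differ by more than $4\eta$, query its middle point and recurse on both halves. A block that is split has true variation above $2\eta$. So at most $v/(2\eta)$ blocks are split at each of the $O(\log(2n))$ depths. A final block with interior points has true variation at most $6\eta$. Assign to these points the estimate at its left endpoint. □

For a finite set $X\subset[0,1]$, call $\mathcal S\subseteq X^2$ *closed* if it is stable under decreasing $p$ and increasing $q$ within $X$.

**Lemma 5.2.** *Let $\mathcal S\subseteq X^2$ be closed, with $H\le\pi$ on $\mathcal S$, and let $0<\delta\le\pi\le1$. Suppose that $|X|$ and $1/\delta$ are polynomially bounded in $\sigma T$. Then $H$ can be estimated on all of $\mathcal S$ within $\delta$ using*

$$\widetilde O\big((|X|+1/\delta)\,\pi/\delta^2\big)$$

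*rounds, each of which posts a pair in $\mathcal S$.*

*Proof.* Write $X=\{x_1<\dots<x_n\}$, with $x_0=-1$ and $H(x_0,\cdot)=0$. For every dyadic interval of indices $(i,j]=(r2^l,(r+1)2^l]$ with $j\le n$, consider

$$F_{ij}(q)=H(x_j,q)-H(x_i,q)\qquad\text{on }\{q:(x_j,q)\in\mathcal S\}.$$

This function is monotone, with variation at most $\Pr(x_i<S\le x_j)$. Put $\eta=\delta/(7\ell_n)\le\pi$. By closedness and Bernstein's inequality, a query with error $\eta$ takes $\widetilde O(\pi/\eta^2)$ rounds in $\mathcal S$.

Apply Lemma 5.1 to each $F_{ij}$. There are at most $2n$ such functions, and their variations sum to at most $\ell_n$. So $\widetilde O(n+1/\delta)$ queries suffice.

Finally, let $(x_k,q)\in\mathcal S$. The interval $(0,k]$ is a disjoint union of at most $\ell_n$ dyadic intervals, and $q$ belongs to the domain of each corresponding function. Adding their estimates gives $H(x_k,q)$ within $7\eta\ell_n=\delta$. □

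Write $W=\mathrm{GFT}-\mathrm{Pro}$.

**Lemma 5.3.** *On the clean event, Phase II produces the following.*

*(i) For each $h\in\mathcal H$, a grid $X_h$ of size $O(1/h)$ that contains $0$ and $1$. Each of its cells has length at most $h$, and probability at most $2h$ under each marginal.*

*(ii) For each $h\in\mathcal H$, an estimate $\widehat W_h$ of $W$ on $X_h^2$, with a known error bound $e_h=\widetilde O((Ah)^{-1/2})$.*

*(iii) An estimate $\widehat H$ of $H$ on $X^2$, where $X=\bigcup_hX_h$, with known error bounds $\delta(p,q)\le\alpha$. For $p\le q$,*

$$\delta(p,q)=\widetilde O\big(\alpha\,(H(p,q)+\mathrm{OPT}_0+\alpha)^{2/3}\big).\tag{5}$$

*At most $N_{\mathrm{II}}=\widetilde O(A)$ rounds have $p_t>q_t$, where $N_{\mathrm{II}}$ is known in advance. Every initial segment of the phase has regret $\widetilde O(A)$ against $\mathrm{OPT}_1$.*

*Proof.* Step 1: Grids. Let $Y$ be a uniform grid of $[0,1]$ with $\lceil12\sigma/\alpha\rceil$ cells. Use Lemma 5.1 to estimate the marginals $H(\cdot,0)$ and $H(1,\cdot)$ on $Y$ within $\alpha/8$. This takes $\widetilde O(\alpha^{-3})=\widetilde O(A)$ rounds. Marginal masses of intervals are then known within $\alpha/4\le h/2$.

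Let $X_h$ be a smallest subset of $Y$ that contains $0$ and $1$ and whose cells have length at most $h$ and estimated marginal masses at most $3h/2$. The true masses are then at most $2h$.

To bound its size, note that $x+\Pr(S\le x)+\Pr(B\le x)$ increases by $3$ in total, and by at most $h/2$ between neighbours in $Y$. A greedy choice gives at most $6/h+2$ points, with increments at most $h$. This choice passes the test, so (i) holds and $|X|=O(1/\alpha)$.

Step 2: Shared probes. As in [14],

$$W(p,q)=\int_q^1H(p,y)\,dy+\int_0^pH(y,q)\,dy.$$

For each $h$ and each $x\in X_h$, post $(x,U)$ and $(U,x)$ for $\lceil Ah\rceil$ rounds each, with fresh uniform $U\in[0,1]$. The trade indicator at $(p,U)$, multiplied by $\mathbb I\{U\ge q\}$, is unbiased for the first integral. The second integral is handled symmetrically. Hoeffding's inequality gives (ii), using $O(A)$ rounds per scale.

Step 3: Coarse probabilities. Apply Lemma 5.2 with $\mathcal S=X^2$, $\pi=1$ and $\delta=\alpha$. This yields an estimate $\widetilde H$ in $\widetilde O(A)$ rounds. Let $N_{\mathrm{II}}$ be the resulting bound on the length of Steps 1–3. Each of these rounds has regret at most $2$.

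Step 4: Refinement. Put

$$\hat g=\max_{x\in X_{h_*}}\widehat W_{h_*}(x,x)+e_{h_*}+4\alpha.$$

On the diagonal, $W=\mathrm{GFT}$. Moving a single price within a cell of $X_{h_*}$ changes its gain by at most $4h_*\le4\alpha$. Also $e_{h_*}=\widetilde O(\alpha)$. Therefore

$$\max\{\mathrm{OPT}_0,\alpha\}\le\hat g\le\mathrm{OPT}_0+\widetilde O(\alpha).$$

For each $\pi\in\{1,\frac12,\frac14,\dots\}$ with $\pi\ge\hat g$, let $\mathcal S_\pi$ be the smallest closed set containing all grid pairs with $p\le q$ and $\widetilde H(p,q)+\alpha\le\pi$. Every pair in $\mathcal S_\pi$ has $p\le q$ and $H\le\pi$.

Apply Lemma 5.2 to $\mathcal S_\pi$ with accuracy $\alpha\pi^{2/3}\le\pi$. This takes $\widetilde O(A/\pi)$ rounds. By (1) and Lemma 2.1, each of them has regret at most $\mathrm{OPT}_1\le2\hat g\le2\pi$. Each of the $O(\log T)$ levels thus costs regret $\widetilde O(A)$ and no money.

At each pair, let $\widehat H$ be the available estimate with the smallest error bound. For $p\le q$, put $y=H(p,q)+2\alpha+\hat g$. If $y>1$, then (5) follows from $\delta\le\alpha$. Otherwise some level $\pi\in[y,2y)$ was used, and $(p,q)\in\mathcal S_\pi$. This again gives (5). □

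### 5.3. Phase III: Pessimistic Optimization

For $h\in\mathcal H$ and $(p,q)\in X_h^2$, define

$$\underline{\mathrm{GFT}}(h,p,q)=\widehat W_h(p,q)+(q-p)\widehat H(p,q)-e_h-|q-p|\,\delta(p,q).$$

Let $\hat\gamma$ solve the following program over distributions on these triples:

$$\max_\gamma\ \mathbb E_\gamma[\underline{\mathrm{GFT}}]\qquad\text{s.t.}\qquad\mathbb E_\gamma[(q-p)\widehat H]\ge-7\bar h.\tag{6}$$

Diagonal pairs make the program feasible. On the clean event,

$$\mathrm{GFT}-2e_h-2|q-p|\delta\ \le\ \underline{\mathrm{GFT}}\ \le\ \mathrm{GFT},\qquad\mathbb E_{\hat\gamma}[\mathrm{Pro}]\ge-8\bar h.\tag{7}$$

The cap $d$ limits the subsidy $p-q$, but it does not limit the spread $q-p$ of a profitable pair. The next lemma shows that it nevertheless controls the estimation error at such pairs.

**Lemma 5.4.** *Every distribution feasible for $\mathrm{OPT}_d$ can be replaced by a feasible $\gamma$ with at least the same expected gain and with*

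$$\mathbb E_\gamma\big[(q-p)^+\,(H+\mathrm{OPT}_0)\big]\le(1+4\ell_T)\,d+5/T.$$

*Proof.* Let $\Pi=\max_{[0,1]^2}\mathrm{Pro}$, which is attained by continuity.

Step 1: Removing rare trades. Replace every pair with $p<q$ and $H(p,q)<\Pi$ by a profit maximizer. By (1), the old pair has gain and profit below $\Pi$, while the new one has $H\ge\mathrm{GFT}\ge\mathrm{Pro}=\Pi$. After this change, $H\ge\Pi$ at every pair with $p<q$ that is used.

Step 2: Removing excess profit. The expected negative part of the profit is at most $d$. Suppose the expected positive part exceeds $d$. Then replace each pair with $p<q$ by $(p,p)$, with the probability that brings the positive part down to $d$. This preserves feasibility and, by (1), does not reduce the gain.

Now $\Pi\,\mathbb E_\gamma[(q-p)^+]\le\mathbb E_\gamma[(q-p)^+H]\le d$. Lemma 2.1 with $n=T$ gives $\mathrm{OPT}_0\le4\ell_T\Pi+5/T$, and the claim follows. □

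**Lemma 5.5.** *On the clean event, for all $d\in[0,1]$,*

$$\mathrm{OPT}_d-\mathbb E_{\hat\gamma}[\mathrm{GFT}]\le\widetilde O\big(A/T+(\kappa(d)/A)^{1/3}\big).$$

*Proof.* Take $\gamma$ as in Lemma 5.4, and fix $h\in\mathcal H$.

Step 1: Rounding. For $(p,q)\sim\gamma$, round $p$ up to $p'\in X_h$ and $q$ down to $q'\in X_h$. No trade is lost, and the new trades have probability at most $4h$. Hence

$$\mathrm{Pro}(p',q')\ge\mathrm{Pro}(p,q)-6h.$$

Since $h,\alpha\le\bar h$, the law of $(h,p',q')$ is feasible for (6).

As observed in [10] for fixed prices, only new trades with negative gain can hurt. They satisfy $q'\le b<s\le p'$, so each loses at most $d+2h$. They lie in two rectangles, each of area at most $h(d+2h)$. Therefore

$$\mathrm{GFT}(p,q)-\mathrm{GFT}(p',q')\le(d+2h)\min\{4h,\,2\sigma h(d+2h)\}\le36h\big(\kappa(d)+\kappa(h)\big).$$

Step 2: Confidence widths. Let $r=(q'-p')^+$. Since $r\le(q-p)^+$ and $H(p',q')\le H(p,q)+4h$, and since $\alpha$ and $1/T$ are $O(h)$, Lemma 5.4 gives

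$$\mathbb E\big[r\,(H(p',q')+\mathrm{OPT}_0+\alpha)\big]=\widetilde O(d+h).$$

By (5), the inequality $r\le r^{2/3}$, and Jensen's inequality,

$$\mathbb E[r\,\delta(p',q')]=\widetilde O\big(\alpha(d+h)^{2/3}\big).$$

The subsidized pairs satisfy the same bound, because $(p'-q')^+\delta\le(d+2h)\alpha$.

Combining these estimates with (7) and the optimality of $\hat\gamma$ yields, for every $h\in\mathcal H$,

$$\mathrm{OPT}_d-\mathbb E_{\hat\gamma}[\mathrm{GFT}]\le\widetilde O\Big(h\kappa(d)+h\kappa(h)+(Ah)^{-1/2}+\alpha d^{2/3}+\alpha h^{2/3}\Big).$$

Step 3: Choice of scale. Put $\zeta=(\kappa(d)/A)^{1/3}$ and $h_d=\min\{\bar h,(A\kappa(d)^2)^{-1/3}\}$, with $h_0=\bar h$. Since $h_d\in[\alpha,\bar h]$, some $h\in\mathcal H$ lies in $(h_d/2,h_d]$. For this $h$:

- $h\kappa(d)\le\zeta$.
- $h\kappa(h)\le\min\{\sigma T^6/A^9,\,T^4/A^6\}\le A/T$, because $A\ge\rho_\sigma$.
- $(Ah)^{-1/2}=O(A/T+\zeta)$.
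- $\alpha d^{2/3}\le\zeta$, because $d^2\le\kappa(d)$.
- $\alpha h^{2/3}\le T^{4/3}A^{-7/3}\le A/T$, because $A\ge T^{7/10}$.

Summing the five terms proves the lemma. □

### 5.4. Phase I: Budget Accumulation

This phase and its analysis follow [1, 14]. Let $\tau\le T$ be its length.

**Lemma 5.6.** *The expected regret of Phase I against $\mathrm{OPT}_1$ is $\widetilde O(\beta+T^{2/3})$.*

*Proof.* Over $T$ rounds, UCB has pseudo-regret $O(\sqrt{|\mathcal F_n|T\log T}+|\mathcal F_n|)$ [8, Chapter 7]. This is $\widetilde O(T^{2/3})$, since $|\mathcal F_n|\le n\ell_n$. Every term of the pseudo-regret is non-negative, so the bound also holds up to $\tau$. By optional stopping,

$$\Pi_n\,\mathbb E[\tau]\le\mathbb E[BB_\tau]+\widetilde O(T^{2/3})\le\beta+1+\widetilde O(T^{2/3}).$$

Gains on $\mathcal F_n$ are non-negative. By Lemma 2.1, the regret is therefore at most

$$\mathrm{OPT}_1\,\mathbb E[\tau]\le8\ell_n\Pi_n\,\mathbb E[\tau]+10T/n=\widetilde O(\beta+T^{2/3}).\qquad\square$$

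### 5.5. Total Regret and the Frontier

**Theorem 5.1.** *Let $\sigma\ge1$, $V\in[0,T]$ and $A\in[\rho,T^{3/4}]$. Run Algorithm 1 with*

$$\beta=N_{\mathrm{II}}+A+2\sqrt{T\log T}+1.$$

*It uses one-bit feedback and respects $V$ surely. Over i.i.d. valuations with joint density at most $\sigma$, it satisfies*

$$R_d=\widetilde O\Big(A+T\big(\kappa(d)/A\big)^{1/3}\Big)\qquad\text{for all }d\in[0,1].$$

*Proof.* Consider first the run without the safeguard, on the clean event.

Step 1: Budget. Phase II loses at most $N_{\mathrm{II}}$. By (7), Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every initial segment of Phase III loses at most

$$8\bar hT+2\sqrt{T\log T}=T^3/A^3+2\sqrt{T\log T}.$$

Since $A\ge\rho_V$, one has $T^3/A^3\le\max\{V,T^{3/4}\}$. If $V<T^{3/4}$, then $A=T^{3/4}$. In either case $T^3/A^3\le V+A$, so the budget stays at least $1-V$. The safeguard is thus triggered with probability at most $2/T$.

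Step 2: Regret. The failure events contribute $O(1)$ to the expected regret. Phases I and II contribute $\widetilde O(A)$, by Lemmas 5.6 and 5.3. Phase III lasts at most $T$ rounds, so by Lemma 5.5 it contributes $\widetilde O(A+T(\kappa(d)/A)^{1/3})$. □

**Corollary 5.1.** *Let $\sigma\ge400$ and $V\in[0,T]$. Consider the algorithms that respect $V$ in expectation, with either one-bit or two-bit feedback.*

*(i) For each $d\in[0,1]$, the minimax value of $R_d$ is $\widetilde\Theta\big(\rho+\kappa(d)^{1/4}T^{3/4}\big)$.*

*(ii) If such an algorithm has regrets $(R'_d)_{d\in[0,1]}$, then for some $A$, Algorithm 1 has $R_d=\widetilde O(R'_d)$ for all $d$.*

*Proof.* For (i), the lower bound follows from Lemma 4.2, Theorem 4.1 and $R_d^4\ge R_0R_d^3$. For the upper bound, take $A=\max\{\rho,\kappa(d)^{1/4}T^{3/4}\}$.

For (ii), if $R_0'>T^{3/4}$, take $A=T^{3/4}$. Otherwise take $A=\max\{\rho,R'_0\}$. Lemma 4.2 gives $A=O(R'_0)=O(R'_d)$. Theorem 4.1 gives $T(\kappa(d)/A)^{1/3}\le T(\kappa(d)/R_0')^{1/3}=O(R'_d)$. □

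### 5.6. Recap

Both bounds rest on the same quantity. At subsidy $d$, a bonus of size $\varepsilon$ can be hidden in a price window of width about $\varepsilon/\kappa(d)$. Searching all such windows costs regret of order $\kappa(d)/\varepsilon^3$. The tie with the side market forces this cost to fit within $R_0$, so bonuses smaller than about $(\kappa(d)/R_0)^{1/3}$ go undetected. Algorithm 1 reaches this precision, or the floor $R_0/T$, at every subsidy level at once.

## 6. Conclusion

For i.i.d. valuations with a sufficiently large constant density bound, the exponent $3/4$ of [11, 14] cannot be lowered by any amount of outside funding. Its agreement with the fixed-price exponent ends once the permitted deficit is polynomially larger than $T^{3/4}$. From there on the two goals conflict, and their optimal regrets lie on the curve $R_0R_1^3=\widetilde\Theta(T^3)$, for $\rho\le R_0\le T^{3/4}$.

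The same description holds for every cap on the subsidy per trade, with $T^3$ replaced by $\kappa(d)T^3$ and subject to $R_d\ge R_0$. The exact logarithmic factors, and lower bounds for $\sigma<400$, are not determined here.
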